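# Orders of convergence of piecewise constant controls for hybrid systems with sliding modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct methods for hybrid optimal control use controls that are constant on $N$ equal intervals. We estimate the loss caused by this restriction when the system equations are solved exactly. The system has two Lipschitz modes and one switching surface, and it satisfies a cone condition that excludes repulsive sliding. The loss is always $O(N^{-1/2})$. It is $O(N^{-1})$ if both modes have convex velocity sets, with no assumption on transversality or on the number of transitions. For finite control sets with nonvanishing normal velocities, we bound it through arithmetic properties of the ratios of these velocities. Constant irrational ratios with irrationality exponents at most $\mu$ give order at least $\mu/(2\mu-1)$, and steadily drifting ratios give order at least $2/3$. All these orders are attained. In one family of problems with polynomial data and a convex control set, the optimal values converge with order $1$ for rational values of the parameter, $2/3$ for almost all values, and $1/2$ for Liouville values.

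## 1. Introduction

Pytlak and Suski [1] solve optimal control problems with sliding modes by a Radau IIA scheme with location of transition times. They estimate the errors in the states, the adjoint variables and the reduced gradients. Their controls are piecewise constant, with $N=10$ or $N=100$ pieces. The integration mesh follows the transitions, whereas the control grid is fixed (see also [2]). We ask how much accuracy is lost because transitions fall between the points of the control grid.

Let the state obey $x'=f^1(x,u)$ where $g(x)<0$ and $x'=f^2(x,u)$ where $g(x)>0$, with $x\in\mathbb R^n$, $u\in U$, $t\in[0,T]$ and $x(0)=x_0$. Following Filippov [3], we write

$$x'=f(x,u,\alpha):=(1-\alpha)f^1(x,u)+\alpha f^2(x,u),\qquad \alpha\in\mathcal A(g(x)),\tag{1.1}$$

where $\mathcal A(s)$ is $\{0\}$, $[0,1]$ or $\{1\}$ for $s<0$, $s=0$ or $s>0$. We call $\nu^i=g_xf^i$ the *normal velocities*. During sliding on $\Sigma=\{g=0\}$, the right-hand side is the field $f_F$ of [1], and the differential-algebraic equations used there have the same solution. We make two hypotheses.

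**(H1)** $U\subset\mathbb R^m$ is compact. The fields $f^1,f^2$ are continuous, bounded by $M$, and locally Lipschitz in $x$ uniformly in $u$. The gradient $g_x$ is locally Lipschitz and does not vanish on $\Sigma\neq\emptyset$.

**(H2)** There is $L>0$ such that $|f^1-f^2|\le L(\nu^1-\nu^2)$ on $\Sigma\times U$.

(H2) holds whenever the denominator of Filippov's coefficient $\nu^1/(\nu^1-\nu^2)$ has a positive lower bound. Unbounded fields whose trajectories are uniformly bounded can be multiplied by a common cutoff function.

Every measurable control $u$ has a trajectory $x^u$ [3], which is unique by (2.1) below. Let $h=T/N$, and let $\mathcal U_N$ be the set of controls that are constant on the *cells* $[kh,(k+1)h)$. Define

$$e_N(u)=\inf_{v\in\mathcal U_N}\|x^u-x^v\|_\infty,\qquad e_N=\sup_u e_N(u).$$

For a locally Lipschitz function $\phi$, let $V$ and $V_N$ be the infima of $\phi(x^u(T))$ over measurable controls and over $\mathcal U_N$. Then $0\le V_N-V\le Ce_N$. This includes the exact penalty functions of [2]. The *order* of a sequence is the supremum of the numbers $r$ for which it is $O(N^{-r})$.

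For a Lipschitz system without a switching surface, the answer is known for every compact $U$. Grammel [4] obtained order $1/2$, and Sandberg [5] improved it to $1$. Sager, Bock and Diehl [6] obtained order $1$ for finite $U$ by sum-up rounding. For discontinuous systems, the analyses in [1, 7, 8] concern integration, smoothing and sensitivities, and [9] gives a relaxation framework for discrete controls.

Estimates for convexified inclusions, such as the Euler estimates of [10], do not bound $e_N$. Neither does the theory of [11], in which each side has its own control. Indeed, take $g=x_1$, $x_0=0$, $U=[-1,1]$ and

$$f^1=(u+2,\,u,\,-2u),\qquad f^2=(u-2,\,u,\,2u).\tag{1.2}$$

Every trajectory slides with $f_F=(0,u,u^2)$, although the convex hull of the two velocity sets contains $(0,0,-2)$. We know of no earlier estimate of $e_N$ under (H1) and (H2).

It turns out that order one can fail, for an arithmetic reason. Suppose that a trajectory leaves $\Sigma$ at a grid point and uses the normal velocities $-\theta$ and $1-\theta$. It can return after exactly $q$ cells only if $q\theta$ is an integer. Otherwise one control value has to act in two modes. Each return then causes an error of size up to $O(h)$, and all these errors may have the same sign.

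Section 2 gives a stability estimate and the general bound $O(N^{-1/2})$. Section 3 proves order one for convex velocity sets. Section 4 derives the arithmetic bounds for finite control sets with nonvanishing normal velocities. Section 5 shows that the orders are attained. Constants denoted by $C$ or hidden in $O(\cdot)$ do not depend on the control or on the discretization.

## 2. Approximation of trajectories by polygons

Trajectories are easier to modify when the switching function is a separate variable. Put

$$F=(f,\;g_xf)\in\mathbb R^{n+1},\qquad B=\{x:|x-x_0|\le MT\}.$$

A *plan* on $[a,b]\subset[0,T]$ consists of absolutely continuous functions $y(t)\in B$, $\eta(t)\in\mathbb R$ and measurable functions $u(t)\in U$, $\beta(t)\in\mathcal A(\eta(t))$. Its *residual* is $r=(y,\eta)'-F(y,u,\beta)$.

We first show that a trajectory $x$ driven on $[a,b]$ by the control of a plan satisfies

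$$\max_{[a,b]}|x-y|\le C\Big(|x(a)-y(a)|+|g(x(a))-\eta(a)|+\int_a^b|r|\,dt\Big).\tag{2.1}$$

This is a quantitative variant of the uniqueness theorem in [3, §10].

On $B$ we have $\operatorname{dist}(x,\Sigma)\le C|g(x)|$, so (H2) gives

$$|f^1-f^2|\le L\gamma+C|g(x)|,\qquad \gamma:=\nu^1-\nu^2.\tag{2.2}$$

Let $w=g(x)-\eta$. Then $w'=-(\alpha-\beta)\gamma+O(|x-y|+|r|)$. Where $w\ne0$, monotonicity of $\mathcal A$ gives $(\alpha-\beta)\operatorname{sign}w=|\alpha-\beta|$. Almost everywhere on $\{w=0\}$ we have $w'=0$, and hence $|\alpha-\beta||\gamma|=O(|x-y|+|r|)$. In both cases

$$|w|'\le-|\alpha-\beta|\gamma+C(|x-y|+|r|).\tag{2.3}$$

If $\alpha\ne\beta$, then $g(x)\eta\le0$, so $|g(x)|\le|w|$. Thus (2.2) yields

$$|x-y|'\le L|\alpha-\beta|\gamma+C(|x-y|+|w|+|r|).$$

Gronwall's inequality for $|x-y|+L|w|$ proves (2.1).

Now fix a trajectory $\bar x$ and put $Y=(\bar x,g(\bar x))$. For an integer $k\ge1$ and $H=T/k$, we construct a polygonal plan on $[0,T]$ with at most $2(n+3)k$ edges. On each edge $u$ and $\beta$ will be constant, and

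$$(y,\eta)(0)=Y(0),\qquad |y-\bar x|\le CH,\qquad |r|\le CH.\tag{2.4}$$

Divide $[0,T]$ into $k$ equal intervals, and split each of them once at a zero of $g(\bar x)$ if there is one. On each resulting interval $[a,b]$, the function $g(\bar x)$ either has no zero or vanishes at an endpoint.

Discard a null set of times, so that (1.1) holds and the derivatives of $g(\bar x)$ and $\min(g(\bar x),0)$ vanish whenever $\bar x\in\Sigma$. The mean of the derivative of $(Y,\min(g(\bar x),0))\in\mathbb R^{n+2}$ lies in the convex hull of its values. By Carathéodory's theorem, it is a convex combination of the values at no more than $n+3$ times $t_l$.

For each $t_l$ we form an edge with velocity $Y'(t_l)$, with the control and the coefficient $\alpha$ used at $t_l$, and with duration equal to its weight times $b-a$. The total displacement is $Y(b)-Y(a)$. The edges form three groups, according to the sign of $g(\bar x(t_l))$:

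- the negative group changes $\eta$ by the increment of $\min(g(\bar x),0)$;
- the positive group changes $\eta$ by the increment of $\max(g(\bar x),0)$;
- each of the other edges keeps $\eta$ constant.

If $g(\bar x(a))\neq0$, we put the group of that sign first. If $g(\bar x(b))\ne0$, we put the group of that sign last. Both conditions hold only when there is a single group. Every other group starts and ends at $\eta=0$.

Within each signed group, the edges leading away from $\eta=0$ go first. The group then stays on its own closed side, so $\beta\in\mathcal A(\eta)$. The polygon agrees with $Y$ at $a$ and $b$, and (2.4) follows.

By (2.1), the control of this plan reproduces $\bar x$ up to $O(1/k)$. Moving its breakpoints to the grid changes it on a set of measure $O(k/N)$, which adds $O(k/N)$ to $\int|r|$. Taking $k=\lceil\sqrt N\rceil$ gives the first assertion below. Taking $k$ proportional to $N$, without moving the breakpoints, gives the second.

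**Theorem 2.1.** *Under (H1) and (H2), $e_N\le CN^{-1/2}$. Moreover, every trajectory is within $C/N$ of one generated by a control with at most $N$ constant pieces and freely chosen breakpoints.*

## 3. Moving transitions to the grid for convex velocity sets

Assume in this section that $f^1(x,U)$ and $f^2(x,U)$ are convex for every $x$. Our aim is to show that $e_N=O(h)$. It is not enough to average the control over the cells, since the sliding field in (1.2) is not affine in $u$. We first move all transitions to grid points, using the following result.

**Lemma 3.1 (Bárány and Grinberg [12]).** *Let $Z_1,\dots,Z_J\subset\mathbb R^d$ lie in the ball of radius $R$ about $0$, and let $0\in\operatorname{co}Z_j$ for all $j$. There are $z_j\in Z_j$ such that $|z_1+\dots+z_j|\le2dR$ for all $j$.*

Take the polygonal plan (2.4) with $k=N$. Cut it into blocks $[s_{j-1},s_j]$ at the vertices where $\eta=0$. Since $\beta$ is constant on an edge, $\eta$ does not change sign there. Hence a block is either a single edge with $\eta\equiv0$, or has a constant value $\beta\in\{0,1\}$.

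Let $T_j$ be the duration of the $j$th block and $v_j$ the mean of $y'$ on it. Apply Lemma 3.1 to

$$Z_j=\big\{(\tau-T_j)(1,v_j):\ \tau=h\lfloor T_j/h\rfloor\ \text{ or }\ \tau=h\lceil T_j/h\rceil\big\}.$$

We obtain multiples $\hat T_j$ of $h$ such that $|\hat T_j-T_j|\le h$ and

$$\Big|\sum_{l\le j}(\hat T_l-T_l)(1,v_l)\Big|\le Ch\quad\text{for all }j.\tag{3.1}$$

We dilate the $j$th block, in both time and space, by the factor $\lambda_j=\hat T_j/T_j$. Blocks with $\lambda_j=0$ disappear. Explicitly, for $\sigma\in[s_{j-1},s_j]$ put

$$t=\sum_{l<j}\hat T_l+\lambda_j(\sigma-s_{j-1}),$$

$$\hat y(t)=x_0+\sum_{l<j}\hat T_lv_l+\lambda_j\big(y(\sigma)-y(s_{j-1})\big),\qquad \hat\eta(t)=\lambda_j\eta(\sigma),$$

and use $u(\sigma)$ and $\beta(\sigma)$ at time $t$.

The function $\hat\eta$ is continuous because $\eta$ vanishes at the cuts. Signs and velocities are unchanged. From (3.1) and $|\lambda_j-1|T_j\le h$ we get

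$$|t-\sigma|+|\hat y(t)-y(\sigma)|\le Ch.$$

We also have $|\hat\eta(0)-\eta(0)|\le Ch$. Indeed, either there is one block and $\lambda_1=1$, or $\eta(s_1)=0$ and $|\eta(0)|\le CT_1$.

The total duration is $T+O(h)$, and we discard the part beyond $T$. The result is a plan with residual $O(h)$, within $O(h)$ of $\bar x$, in which every cell lies inside one block.

On the cells of a block with $\eta\equiv0$, the control is already constant. On any other cell, with left endpoint $t_k$, the set $F(\hat y(t_k),U,\beta)$ is convex and compact. The cell mean of $F(\hat y(t_k),u(\cdot),\beta)$ therefore equals $F(\hat y(t_k),u_k,\beta)$ for some $u_k\in U$.

On that cell, replace the control by $u_k$ and $(\hat y,\hat\eta)$ by its linear interpolant. The interpolant stays on the same closed side, and its residual is $O(h)$. We now apply (2.1). If the plan ends before $T$, any control can be used for the remaining time $O(h)$.

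**Theorem 3.2.** *Assume (H1) and (H2), and let $f^1(x,U)$ and $f^2(x,U)$ be convex for all $x$. Then $e_N\le C/N$.*

Tangential contacts and infinitely many transitions are allowed. The theorem covers the friction oscillator and the racing car of [1], which are affine in their box-constrained controls. The order cannot be improved even for $x'=u\in[-1,1]$, because a tent over one cell is at distance at least $h/4$ from every affine function.

## 4. Calculating landing errors for finite control sets

When $U$ is finite, the last step of Section 3 is not available. Instead we choose the numbers of cells so that each return to $\Sigma$ occurs close to a grid point. We assume the following.

**(H3)** $U$ is finite. On some open neighbourhood $\mathcal N$ of $\Sigma$, each function $\nu^i(\cdot,u)$ is either everywhere positive or everywhere negative.

The *ratios* of the system are the functions

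$$\theta(x)=\frac{\nu^i(x,u)}{\nu^i(x,u)-\nu^i(x,v)}\in(0,1),\qquad x\in\mathcal N,$$

taken over all $i,u,v$ with $\nu^i(\cdot,u)<0<\nu^i(\cdot,v)$ on $\mathcal N$. Write $\langle s\rangle$ for the distance from $s$ to $\mathbb Z$. For an integer $K\ge1$ put

$$\rho_K(\theta)=\max_{z\in\mathbb R}\ \min_{k=0,\dots,K}\langle k\theta-z\rangle .$$

This function is $K$-Lipschitz, and $\rho_K(1-\theta)=\rho_K(\theta)$. Let $R_K(x)$ be the largest of the numbers $\rho_K(\theta(x))$. Put $R_K(x)=0$ if $x\notin\mathcal N$ or if there are no ratios. We shall prove that

$$e_N(u)\le C\Big(\frac KN+\frac1K\int_0^TR_K(x^u(t))\,dt\Big),\qquad 1\le K\le N.\tag{4.1}$$

**Localization.** Let $\bar x=x^u$ and $H=Kh$. We may assume that $H$ is small, since otherwise (4.1) is trivial. Choose $\varepsilon>0$ so that the closed $2\varepsilon$-neighbourhood of $\Sigma\cap B$ lies in $\mathcal N$. On this compact set, $0<\nu_{\min}\le|\nu^i|\le\nu_{\max}$.

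Split $[0,T]$ at grid points into a bounded number of intervals. On each of them, $\bar x$ is to stay either within $2\varepsilon$ of $\Sigma\cap B$ or farther than $\varepsilon$ from it. By (2.1), it suffices to treat each interval separately, with a plan starting from the value of $Y$ at its left end $\sigma_0$.

**Accounts.** A *regime* $s$ is a control value together with a mode. The mode is side $1$, side $2$, or sliding, the last being allowed when $\nu^1>0>\nu^2$ on $\mathcal N$. Let $F_s(x)$ be the corresponding value of $F$, with $\alpha=\nu^1/(\nu^1-\nu^2)$ for sliding. By (H2) and (H3), $\bar x$ is in one of these regimes at almost every time.

Put $\sigma_j=\sigma_0+jH$, shortening the last step if necessary. We build the plan in stages. In stage $j$ it applies regimes for whole cells, with the frozen velocities $F_s(\bar x(\sigma_j))$, and it finishes at a grid time $t_j$. Every stage will last $O(H)$.

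As in sum-up rounding [6], we keep accounts. The *account* $E_s^j$ is the time spent by the plan in regime $s$ up to $t_j$, minus the time spent there by $\bar x$ up to $\sigma_j$. During stage $j$, a regime is *due* while its account, measured against $\sigma_j$, is negative. To *pay* a due regime means to apply it for the least number of cells that makes its account nonnegative.

We shall also make small corrections to $\eta$, of total size $\delta$. Summation by parts gives

$$t_j-\sigma_j=\sum_sE^j_s,\qquad (y,\eta)(t_j)-Y(\sigma_j)=\sum_sF_s(\bar x(\sigma_j))E_s^j+O(\omega_j),\tag{4.2}$$

where

$$\omega_j=H+\delta+H\sum_{k<j}|E^k|.$$

Suppose that we simply pay all due regimes in each stage. Then $0\le E_s^j\le h$ and $\delta=0$, so $(y,\eta)$ stays within $C_1H$ of $Y$. This is a plan if $|g(\bar x)|>C_1H$ throughout, which settles the intervals far from $\Sigma$.

Near $\Sigma$, a regime of side $i$ is *outward* or *inward* according to whether it increases or decreases $|g|$ on that side. If one side has no inward regime, (H2) shows that all normal velocities have the same sign. Then $|g(\bar x)|\le C_1H$ only on an interval of length $O(H)$. Any control can be used there, and the preceding construction applies before and after it. From now on, both sides have inward regimes.

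**Landing.** The *depths* on the two sides are $d_1(\eta)=\max(-\eta,0)$ and $d_2(\eta)=\max(\eta,0)$. Suppose that the plan has depth $D$, with $0<D\le CH$. Choose an outward and an inward regime of that side, and write their frozen normal speeds as $A\theta$ and $A(1-\theta)$.

Let $q_0=\lceil D/(hA(1-\theta))\rceil$. There is an integer $q\in[q_0,q_0+K]$ such that

$$\langle q\theta+D/(hA)\rangle\le\rho_K(\theta).$$

The integer $p$ nearest to $q\theta+D/(hA)$ lies in $[0,q]$. Apply the outward regime for $q-p$ cells, and then the inward regime for $p$ cells. The signed depth is a concave function of time, with final value $D+hA(q\theta-p)$.

Subtract from it the linear function that goes from $0$ to this final value. The corrected depth is concave, starts at $D$ and ends at $0$, so it is nonnegative. This *landing* lasts $O(H)$ and adds at most $ChR_K(\bar x(\sigma_j))$ to $\delta$.

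If the side has no outward regime, we use the inward regime alone, with a correction of size $O(h)$. This happens at most once, because the plan cannot enter such a side again.

**The stages.** In stage $j$, the inward regime used on side $i$ is always one with the smallest account $E_s^{j-1}$. A landing uses the outward regime of its side that was paid last, or any outward regime if none has been paid. There are two cases.

1. Suppose that $\bar x$ has depth greater than $\nu_{\max}h$ on side $i$ throughout $[\sigma_{j-1},\sigma_j]$. Pay the due outward regimes of that side. Then apply the inward regime, cell by cell, while $d_i(\eta)>d_i(g(\bar x(\sigma_j)))$.
2. Otherwise, land if $\eta\neq0$, and pay the due sliding regimes. Then, for each side that has due outward regimes, pay them and land.

By induction, at the end of every stage no outward or sliding regime is due, and

$$d_i(\eta(t_j))\le d_i\big(g(\bar x(\sigma_j))\big),\qquad i=1,2.\tag{4.3}$$

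In case 1, (4.3) at the previous stage puts the plan on the correct closed side, and the inward motion stops before $\eta$ reaches $0$. In case 2, all depths are $O(H)$. Each amount due is at most $H$, and the normal speeds are at least $\nu_{\min}$. Thus $\beta\in\mathcal A(\eta)$ throughout, and every stage lasts $O(H)$.

**Bounds on the accounts.** Just after a payment, the account is less than $h$. The plan leaves $\eta=0$ only by paying an outward regime. Hence an outward regime takes part in at most one landing between two of its payments, and in at most one before the first. It follows that

$$0\le E_s^j\le CH\qquad\text{for outward and sliding }s.\tag{4.4}$$

For the inward regimes we apply summation by parts to the depth on side $i$. Writing $c_s\in[\nu_{\min},\nu_{\max}]$ for the normal speeds at $\bar x(\sigma_j)$, we get

$$d_i(\eta(t_j))-d_i\big(g(\bar x(\sigma_j))\big)=\sum_{s\ \rm outward}c_sE_s^j-\sum_{s\ \rm inward}c_sE_s^j+O(\omega_j).\tag{4.5}$$

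Suppose that an inward regime of side $i$ is used in stage $j$. In either case of the construction, the left-hand side of (4.5) at stage $j-1$ is then at least $-CH$. By (4.4), the weighted sum of the inward accounts at that stage is at most $C\omega_{j-1}$. The regime used has the smallest of these accounts, so $E_s^j\le C\omega_j$.

The account of an unused regime does not increase. Therefore $E_s^j\le C\omega_j$ for all inward regimes and all $j$. On the other hand, (4.3)–(4.5) give $\sum_{\rm inward}c_sE_s^j\ge-C\omega_j$ on each side. Together these bounds yield $|E^j|\le C\omega_j$, and the discrete Gronwall inequality gives

$$|E^j|\le C(H+\delta).$$

By (4.2), the distance of the plan from $\bar x$, the integral of its residual and the error in its duration are all $O(H+\delta)$. We truncate it or continue its control as in Section 3.

Finally, there are at most three landings per stage, and $t\mapsto R_K(\bar x(t))$ is $CK$-Lipschitz on the interval considered. Hence

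$$\delta\le Ch+Ch\sum_jR_K(\bar x(\sigma_j))\le CH+\frac CK\int R_K(\bar x(t))\,dt.$$

An application of (2.1) completes the proof.

**Theorem 4.1.** *Under (H1)–(H3), estimate (4.1) holds for every measurable control and all integers $1\le K\le N$.*

It remains to estimate $\rho_K$. Dirichlet's theorem gives a reduced fraction $p/q$ with $q\le K$ and $|q\theta-p|\le1/K$. Modulo $1$, every multiple of $1/q$ is within $1/K$ of one of the points $k\theta$, $0\le k<q$. Thus $\rho_K(\theta)\le2/q$.

The *irrationality exponent* $\mu$ of an irrational $\theta$ is the supremum of the numbers $\mu'$ for which $|\theta-p/q|<q^{-\mu'}$ has infinitely many solutions. It takes every value in $[2,\infty]$, and Liouville numbers are those with $\mu=\infty$. We have $\mu=2$ for almost every $\theta$ and, by Roth's theorem, for every algebraic irrational [13].

If $\mu'>\mu$, the denominator in Dirichlet's theorem satisfies $q^{\mu'-1}\ge cK$. Therefore $\rho_K(\theta)\le CK^{-1/(\mu'-1)}$. Moreover, the set $\{\theta\in[0,1]:\langle q\theta\rangle\le1/K\}$ has measure at most $2/K$, so

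$$\int_0^1\rho_K(\theta)\,d\theta\le\sum_{q\le K}\frac2q\cdot\frac2K\le\frac{4(1+\log K)}K .$$

We insert these two bounds into (4.1), with $K=\lceil N^{(\mu'-1)/(2\mu'-1)}\rceil$ and $K=\lceil(N\log N)^{1/3}\rceil$ respectively.

**Corollary 4.2.** *Assume (H1)–(H3).*

*(i) If all ratios are constant and irrational, with irrationality exponents at most $\mu<\infty$, then $e_N$ has order at least $\mu/(2\mu-1)$.*

*(ii) Suppose that the ratios drift: for some $c>0$, every ratio and every trajectory satisfy $|\theta(x(t))-\theta(x(t'))|\ge c|t-t'|$ whenever $x(t),x(t')\in\mathcal N$. Then $e_N\le CN^{-2/3}(\log N)^{1/3}$ for $N\ge2$.*

## 5. Examples

We now show that the fractional orders are attained, even by optimal values. In all the examples $T=1$, $x_0=0$, $g(x)=x_1$ and $0<\theta\le1/2$. Every trajectory has $|x_2|\le1$. After truncating $x_2$ in the right-hand sides, (H1) and (H2) hold with constants independent of $\theta$. Put

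$$D_N(\theta)=\min_{1\le q\le N}\Big(\frac qN+\frac{\langle q\theta\rangle}q\Big).$$

**Example 1.** Let $U=\{1,2,3\}$. We minimize $J=x_3(1)$, where $x_3'=|x_2|+\ell$ and the other data are as follows.

| $u$ | $x_1'$ | $x_2'$ | $\ell$ |
|---|---|---|---|
| 1 | $-\theta-2\alpha$ | $1$ | $\alpha$ |
| 2 | $1-\theta-2\alpha$ | $1$ | $\alpha$ |
| 3 | $1-\theta-2\alpha$ | $-1$ | $1-2\alpha/(1-\theta)$ |

Hypothesis (H3) holds, and all ratios equal $\theta$. Trajectories satisfy $x_1\le0$. Under control 3 we have $\ell=1$ off $\Sigma$ and $\ell=0$ during sliding. Thus $\ell\ge0$.

With free breakpoints we can make a short excursion using controls 1 and 2, return exactly to $\Sigma$, and slide for the same time using control 3. Repeating this cycle gives $\ell=0$ and arbitrarily small $x_2$. Hence $V=0$.

*Upper bound.* Let $q$ attain the minimum in $D_N$, and let $p$ be the integer nearest to $q\theta$. Repeat a cycle consisting of $q-p$ cells of control 1, $p$ cells of control 2 and $q$ cells of control 3.

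If $p>q\theta$, the trajectory reaches $\Sigma$ early, and $\int\ell=h\langle q\theta\rangle/2$ over the cycle. If $p\le q\theta$, it is late by at most $2h\langle q\theta\rangle\le h$. In both cases the cycle ends at $x_1=x_2=0$ and costs at most $2h\langle q\theta\rangle+q^2h^2$. At most $N/q$ cycles are begun, so $V_N\le2D_N$.

*Lower bound.* Consider any control in $\mathcal U_N$. A *run* is a maximal interval on which $u\ne3$. It is *complete* if it ends before $t=1$. Let $I=[a,b]$ be a complete run of $q$ cells, $p$ of which carry control 2, and put $\zeta=\min(x_1,0)$.

Almost everywhere $\zeta'=(1-\alpha)x_1'$. On $I$ this differs from $\mathbf 1_{\{u=2\}}-\theta$ by at most $3\alpha=3\ell$. Hence

$$h\langle q\theta\rangle\le h|p-q\theta|\le|\zeta(a)|+|\zeta(b)|+3\int_I\ell\,dt.\tag{5.1}$$

Let $I^+$ be the union of $I$ and its adjacent cells. On the adjacent cells, $\ell=1$ and $0<x_1'\le3$ wherever $x_1<0$. If $x_1<0$ throughout one of them, that cell contributes $h$ to $\int\ell$. Otherwise $\zeta(a)=0$ and $|\zeta(b)|\le3\int_b^{b+h}\ell$. In either case,

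$$h\langle q\theta\rangle\le3\int_{I^+}\ell\,dt.$$

Each cell belongs to at most two of the sets $I^+$. Also $\int_I|x_2|\ge|I|^2/4$, since $x_2'=1$ on $I$. With $q_I=|I|/h$ we obtain

$$J\ge\frac16\sum_{I\ \rm complete}|I|\Big(|I|+\frac{\langle q_I\theta\rangle}{q_I}\Big).\tag{5.2}$$

If the complete runs have total length at least $1/8$, then $J\ge D_N/48$. Otherwise either an incomplete run has length at least $1/8$, or $x_2(1)<-1/2$. Both alternatives give $J\ge1/256$. Since $D_N\le3/2$, we conclude that $V_N\ge D_N/384$.

**Example 2.** Add a clock variable to Example 1 and let $\theta=\theta(t)=(1+t)/4$. Again $V=0$, and Corollary 4.2(ii) applies.

Estimate (5.2) holds with $\theta$ evaluated at the midpoint of each run. This value differs from $\theta(t)$ by at most $|I|/8$ for $t\in I$, and $\langle q\theta\rangle/q$ is $1$-Lipschitz in $\theta$. Hence

$$J\ge\frac17\sum_{I\ \rm complete}\int_ID_N(\theta(t))\,dt.$$

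The set $\{\theta\in[0,1]:D_N(\theta)<\epsilon\}$ has measure at most $\sum_{q<\epsilon N}2\epsilon q\le2\epsilon^3N^2$. For $\epsilon=N^{-2/3}/8$, the corresponding set of times has measure at most $1/64$. The alternatives following (5.2) now give $V_N\ge N^{-2/3}/512$.

**Example 3.** The behaviour of Example 1 persists with polynomial data and a convex control set. Let $U=\{u\in\mathbb R^3_+:u_1+u_2+u_3=1\}$. We minimize $J=x_3(1)+x_2(1)^2$ subject to

$$\begin{aligned}
x_1'&=-\theta u_1+(1-\theta)u_2+(2-x_2)u_3-2\alpha,\\
x_2'&=1-2u_3,\\
x_3'&=9\ell-x_2+42(1-|u|^2),\qquad \ell=\alpha(1-u_3)+(1-\alpha)u_3 .
\end{aligned}$$

*Reduction to vertices.* Round a control pointwise to a nearest vertex of $U$. Let $\Delta$ denote the resulting changes, and put $\epsilon=\int_0^1(1-\max_iu_i)\,dt$. Then $|\Delta x_2|\le2\epsilon$, and $\Delta x_1'=\psi-2\Delta\alpha$ with $\int|\psi|\le6\epsilon$.

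As in (2.3), $|\Delta x_1|'\le|\psi|-2|\Delta\alpha|$. Hence $\int|\Delta\alpha|\le3\epsilon$ and $\int|\Delta\ell|\le4\epsilon$. The terms of $J$ other than $42\int(1-|u|^2)$ thus increase by at most $(36+2+4)\epsilon$. That term decreases by at least $42\epsilon$, because $|u|^2\le\max_iu_i$. It therefore suffices to consider vertex-valued controls, which we label $1,2,3$.

*Lower bound.* Put $S=\{t:u=3\}$, $\Lambda=\int_0^1\ell\,dt$ and $\xi=\max(x_2,0)$. We claim that

$$\int_S\xi\,dt\le2\Lambda.\tag{5.3}$$

On $S\cap\{x_1<0\}$ we have $\xi\le1=\ell$. Almost everywhere on $S\cap\{x_1=0\}$ we have $x_2=2\ell$.

Consider a maximal interval $(a,b)$ on which $x_1>0$. There $x_1'=-x_2$ on $S$, while $x_1'\le-1$ and $\ell=1$ off $S$. Since $x_1$ leaves zero at $a$, we must have $x_2(a)\le0$. Now $x_2'=-1$ on $S$ and $x_2'=1$ off $S$. So, whenever $x_2(t)>0$, the measure of $S\cap(a,t)$ is less than that of $(a,b)\setminus S$. It follows that $\int_{S\cap(a,b)}\xi\le\int_a^b\ell$, which proves (5.3).

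Integration of $(\xi^2/2)'=\xi x_2'$ gives $\int_0^1\xi=2\int_S\xi+\xi(1)^2/2$. Consequently

$$J=9\Lambda+\int_0^1|x_2|\,dt-2\int_0^1\xi\,dt+x_2(1)^2\ \ge\ \Lambda+\int_0^1|x_2|\,dt.$$

The argument (5.1)–(5.2) now applies without change and gives $V_N\ge D_N/384$.

*Upper bound.* Use the cycle of Example 1. Then $0\le x_2\le qh$. The early or late arrival contributes at most $h\langle q\theta\rangle$ to $\Lambda$ per cycle, and sliding under control 3 contributes at most $q^2h^2/4$. Thus $V_N\le9\Lambda+q^2h^2\le9D_N$. Since $J\ge0$ and $D_N\to0$, we have $V=0$.

**The order of $D_N$.** For rational $\theta$, the quantity $ND_N$ stays between positive constants. For every $\theta$ and $K\le N$, Dirichlet's theorem gives $D_N\le K/N+1/(qK)$, with $q$ as in Section 4. Hence $D_N=O(N^{-1/2})$. For irrational $\theta$ with finite exponent $\mu$, the calculation made there shows that the order is at least $\mu/(2\mu-1)$.

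For the converse, let $1<\mu'<\mu\le\infty$. Take one of the infinitely many fractions with $\epsilon:=|\theta-p/q|\le q^{-\mu'}$, and put $N=\lfloor1/(2q\epsilon^2)\rfloor$. A fraction with denominator $k\le1/(2q\epsilon)$ either equals $p/q$ or differs from it by at least $2\epsilon$. Hence $\langle k\theta\rangle/k\ge\epsilon$ for such $k$. For larger $k$ we have $k/N\ge\epsilon$. Since $q\le\epsilon^{-1/\mu'}$,

$$D_N\ge\epsilon\ge(2N+2)^{-\mu'/(2\mu'-1)}$$

for infinitely many $N$. We now let $\mu'\to\mu$.

Finally, let $\theta=N^{-1/2}$. Then $\langle k\theta\rangle/k=\theta$ for $k\le\sqrt N/2$, so $D_N\ge N^{-1/2}/2$. We have proved the following.

**Theorem 5.1.** *In Examples 1 and 3, for all $\theta\in(0,1/2]$ and $N\ge1$,*

$$\frac1{384}D_N(\theta)\le V_N-V\le9D_N(\theta).$$

*The order of $V_N-V$ is $1$ for rational $\theta$. For irrational $\theta$ with irrationality exponent $\mu$, it is exactly $\mu/(2\mu-1)$, understood as $1/2$ when $\mu=\infty$. For every $N\ge4$, some $\theta$ gives $V_N-V\ge N^{-1/2}/768$. In Example 2 the order is exactly $2/3$.*

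With $N$ free pieces, the cost in these examples is at least $1/(4N)$, by the bound on $\int|x_2|$ over each piece. Table 1 collects the results.

**Table 1.** Guaranteed orders of convergence under (H1) and (H2). Each is attained within its class.

| Breakpoints | Further assumptions | Order |
|---|---|---|
| free | none | $1$ |
| uniform grid | convex velocity sets | $1$ |
| uniform grid | (H3), drifting ratios | $2/3$ |
| uniform grid | (H3), constant irrational ratios with exponents at most $\mu$ | $\mu/(2\mu-1)$ |
| uniform grid | none | $1/2$ |

## 6. Conclusions

Exact location of transitions does not remove their effect on the accuracy of a direct method. Under (H1) and (H2), a uniform control grid retains order one when both velocity sets are convex. Without convexity, every order in $[1/2,2/3]$ occurs, and the order can be nowhere continuous as a function of one coefficient of a polynomial system. Free control breakpoints restore order one.

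The estimates concern exact trajectories and global optimal values, with terminal constraints entering only through a penalty. We have not determined whether the logarithm in Corollary 4.2(ii) is necessary, or whether Theorem 4.1 extends to vanishing normal velocities. Intersecting switching surfaces are not covered.
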